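# A Short Proof of the Probe Complexity Bound for Successive Elimination with Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit best-arm identification when each measurement, called a probe, returns noisy rewards for a whole subset of the arms. Wu, György and Szepesvári (2015) bounded the cost of their algorithm, Successive Elimination with Probes, in terms of integral and fractional set multi-covers. We give a short, self-contained proof of both bounds, for the same algorithm and with the same assumptions and constants. The proof reads the fractional bound as the area under a staircase and charges each phase to its own strip of that area. It also repairs the treatment of surplus observations in the original argument. As a by-product, the largest ratio between sequential and one-shot fractional covers of $K$ arms is shown to be of order $\log K$.

## 1. Introduction

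Suppose that an agency wants to find the most polluted lake in a region. A survey flight follows one of several permitted routes and brings back a noisy reading from every lake it passes. A natural plan is to work in phases: schedule enough flights to cover the lakes still under suspicion, drop those that are clearly cleaner than some other lake, and double the effort. How many flights does this take?

When each measurement concerns one option, this is the classical best-arm problem, and the plan is a version of successive elimination (Even-Dar et al., 2002; see also Karnin et al., 2013; Jamieson et al., 2014). Wu et al. (2015) extended it to measurements of subsets, under the name Successive Elimination with Probes (SEWP). Their main upper bound, Theorem 1 of their paper, expresses its cost through set multi-covers. The model is also treated in the thesis of Wu (2016). Russo et al. (2025) give an asymptotically optimal algorithm for the related model of feedback graphs, but that result does not bound the cost of SEWP.

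In this paper we give a simpler proof of Theorem 1 of Wu et al. (2015). Their proof is the only earlier one we know. We keep its short elimination argument, which goes back to Even-Dar et al. (2002), and replace its three technical parts:

- **Confidence intervals.** The original discards surplus observations, extends the reward sequences artificially and splits according to the stopping phase. We apply Markov's inequality to the observations that the algorithm actually makes.
- **Number of phases.** The original relies on a separate calculus lemma for solving $an\ge\log(b\log n)$. We use one substitution.
- **Fractional bound.** The original sums by parts, estimates the resulting terms and sums by parts again. We fit disjoint rectangles under a staircase.

Section 2 gives the definitions. Section 3 states the theorem, explains the proof and the origin of its ingredients, and draws a consequence for covering. Complete proofs are in the appendix. They rely on no result from the cited papers.

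## 2. Preliminaries

This section recalls the setting of Wu et al. (2015).

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{0,1,\dots\}$. Logarithms are natural unless a base is shown.

### 2.2. Problem Formulation

There are $K\ge2$ arms and a known family $\mathcal P$ of subsets of $[K]$, the *probes*, whose union is $[K]$. Arm $i$ has an unknown reward distribution $D_i$ with mean $\mu_i$, and $X\sim D_i$ satisfies
$$\mathbb E\, e^{\lambda(X-\mu_i)}\le e^{\lambda^2/8}\qquad\text{for all }\lambda\in\mathbb R .$$
In each round the learner picks a probe and sees a fresh, independent reward from every arm in it. The aim is to name the arm with the largest mean, with error probability at most $\delta$, after few probes.

For the analysis, the arms are numbered in order of decreasing mean. The gaps $\Delta_i=\mu_1-\mu_i$ are assumed to satisfy
$$0=\Delta_1<\Delta_2\le\dots\le\Delta_K\le1 .$$

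### 2.3. Set Multi-Cover Problems

A *fractional $n$-cover* of $J\subseteq[K]$ is a vector $s\in[0,\infty)^{\mathcal P}$ with $\sum_{p\ni i}s_p\ge n$ for every $i\in J$. Its cost is $\sum_p s_p$, and it is *integral* if $s\in\mathbb N^{\mathcal P}$. Let $\mathcal C_{\rm LP}(J,n)$ and $\mathcal C_{\rm IP}(J,n)$ be the least costs of fractional and integral $n$-covers. Both are nondecreasing in $J$, since enlarging $J$ adds constraints. Rescaling $s$ gives $\mathcal C_{\rm LP}(J,n)=n\,\mathcal C_{\rm LP}(J,1)$.

The learner has an oracle that returns an integral $n$-cover of $J$, of cost $\mathcal C_{\rm O}(J,n)$. Its approximation gaps are
$$\mathcal G_\star=\sup_{n\in\mathbb N\setminus\{0\},\ \emptyset\ne J\subseteq[K]}\frac{\mathcal C_{\rm O}(J,n)}{\mathcal C_\star(J,n)},\qquad \star\in\{{\rm IP},{\rm LP}\}.$$

## 3. Finding the Best Arm

We first state the algorithm and its guarantee, and then compare the guarantee with a one-shot cover.

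### 3.1. Successive Elimination with Probes

Phase $t$ of SEWP uses the covering requirement and confidence radius
$$f(t)=2^t,\qquad g_t=\sqrt{\frac{\log(4Kt^2/\delta)}{2^{t+1}}}. \tag{1}$$

> **Algorithm 1: SEWP** (Wu et al., 2015)
>
> Start with $A_1=[K]$. In phase $t=1,2,\dots$:
>
> 1. Obtain an $f(t)$-cover $s$ of $A_t$ from the oracle, and use each probe $p$ exactly $s_p$ times.
> 2. For $i\in A_t$, compute the average $\hat\mu_i(t)$ of all rewards seen from arm $i$ so far.
> 3. Set $A_{t+1}=\{i\in A_t:\hat\mu_i(t)+2g_t>\max_{j\in A_t}\hat\mu_j(t)\}$.
> 4. If $A_{t+1}$ has one element, return it and stop.

For $2\le i\le K$, put
$$T_i=1+\max\{t\ge1: g_t\ge\Delta_i/4\}, \tag{2}$$
$$N_i=\frac{128}{\Delta_i^2}\log\left(\frac{54K}{\delta}\log\frac4{\Delta_i}\right), \tag{3}$$
and let $T_{K+1}=N_{K+1}=0$. The maximum in (2) exists because $g_1>1/4$ and $g_t\to0$. Both $T_i$ and $N_i$ are nonincreasing in $i$.

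**Theorem 1** (Wu et al., 2015). *Let $0<\delta<1$. With probability at least $1-\delta$, SEWP stops and returns arm 1, and the number $N$ of probes it uses satisfies both*
$$N\le\mathcal G_{\rm IP}\sum_{i=2}^K\ \sum_{t=T_{i+1}+1}^{T_i}\mathcal C_{\rm IP}([i],2^t) \tag{4}$$
*and*
$$N\le\mathcal G_{\rm LP}\sum_{i=2}^K(N_i-N_{i+1})\,\mathcal C_{\rm LP}([i],1). \tag{5}$$

The original statement also lists $\delta=0$, where (1) and (3) are undefined.

To interpret (5), define a nonincreasing staircase function on $(0,N_2]$ by
$$c(y)=\mathcal C_{\rm LP}([i],1)\qquad\text{for }N_{i+1}<y\le N_i,\quad 2\le i\le K. \tag{6}$$
The sum in (5) is the area under $c$. The fractional cost of phase $t$ is the area of a rectangle of width $2^t$ and height $\mathcal C_{\rm LP}(A_t,1)$. If we place that rectangle over $(2^t,2^{t+1}]$, the rectangles of different phases are disjoint. It then suffices to check that each lies under the staircase.

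The proof is in Appendix A.1, and its tools are classical. The area is a layer-cake, or Choquet, integral, and the dyadic comparison is the one behind Cauchy's condensation test. The concentration step is the exponential-moment method of Hoeffding (1963), in its known form for random sample sizes (de la Peña, 1999; Howard et al., 2020). Combes and Proutiere (2014), among others, use that form for bandits.

The random sample size needs some care. An arm can lie in several probes of a cover and so receive more observations than requested, by an amount that depends on earlier rewards. Wu et al. (2015) drop this surplus on the grounds that doing so cannot lower the failure probability. Such monotonicity does not hold in general. For rewards uniform on $\{-1/2,1/2\}$, the average of two exceeds $0.1$ in absolute value with probability $1/2$, while the average of three always does. Our proof keeps all observations and does not need this reduction.

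The proof also gives slightly more than is stated. It never uses independence between different arms within a round. Moreover, (5) remains true with $8\sqrt{K/\delta}$ in place of $54K/\delta$ in (3), which halves the coefficient of $\log(K/\delta)$.

### 3.2. Sequential and One-Shot Covers

The sum in (5) is the cost of a *sequential* cover, which meets the requirements level by level. The lower bound of Wu et al. (2015, Theorem 2) has the form of a *one-shot* cover, which meets all requirements together. They report a logarithmic gap between the two notions for integral covers and leave the fractional case open.

The staircase makes this comparison easy. Set $N_1=N_2$, and give both covers the same requirements:
$$R=\int_0^{N_2}c(y)\,dy,\qquad Q=\min\Big\{\sum_ps_p:\ s\in[0,\infty)^{\mathcal P},\ \sum_{p\ni i}s_p\ge N_i\text{ for all }i\in[K]\Big\}.$$

**Proposition 2.** *Every instance satisfies $R\le(1+\log K)\,Q$. For every $\delta\in(0,1)$ and every integer $h\ge1$, there is an instance with $K=2^{h+1}-2$ arms and $R=\frac12\log_2(K+2)\,Q$.*

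The proof is in Appendix A.2. The proposition is not needed for Theorem 1.

## 4. Conclusions

Both bounds for SEWP follow from one exponential-moment estimate, a comparison of each arm with the best one, and a comparison of areas. The same area representation shows that sequential and one-shot fractional covers can differ by a logarithmic factor, and by no more. This last statement concerns the two covering costs only. It does not determine the optimal probe complexity at a given confidence level.

## References

Combes, R. and Proutiere, A. Unimodal bandits: Regret lower bounds and optimal algorithms. In *ICML*, 2014. arXiv:1405.5096.

de la Peña, V. H. A general class of exponential inequalities for martingales and ratios. *The Annals of Probability*, 27(1):537–564, 1999.

Even-Dar, E., Mannor, S., and Mansour, Y. PAC bounds for multi-armed bandit and Markov decision processes. In *COLT*, pp. 255–270, 2002.

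Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Howard, S. R., Ramdas, A., McAuliffe, J., and Sekhon, J. Time-uniform Chernoff bounds via nonnegative supermartingales. *Probability Surveys*, 17:257–317, 2020.

Jamieson, K., Malloy, M., Nowak, R., and Bubeck, S. lil' UCB: An optimal exploration algorithm for multi-armed bandits. In *COLT*, 2014.

Karnin, Z., Koren, T., and Somekh, O. Almost optimal exploration in multi-armed bandits. In *ICML*, 2013.

Russo, A., Song, Y., and Pacchiano, A. Pure exploration with feedback graphs. In *AISTATS*, 2025. arXiv:2503.07824.

Wu, Y. *Online Learning under Partial Feedback*. MSc thesis, University of Alberta, 2016.

Wu, Y., György, A., and Szepesvári, Cs. On identifying good options under combinatorially structured feedback in finite noisy environments. In *ICML*, PMLR 37:1283–1291, 2015.

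## A. Proofs

### A.1. Proof of Theorem 1

**Step 1: The estimates are accurate.** Fix an arm $j$. Let $n_t$ be the number of its observations in the first $t$ phases, and let $S_t$ be their sum minus $n_t\mu_j$. Both stay constant once the algorithm stops.

Given the past and the cover chosen for a phase, the new observations of arm $j$ are a fixed number of independent draws from $D_j$. Conditioning phase by phase therefore gives
$$\mathbb E\exp(\lambda S_t-\lambda^2n_t/8)\le1\qquad(t\ge1,\ \lambda\in\mathbb R).$$

Suppose that phase $t$ is run, $j\in A_t$, and $|\hat\mu_j(t)-\mu_j|\ge g_t$. Then $n_t\ge2^t$ and $|S_t|\ge n_tg_t$. So for one of the two values $\lambda=\pm4g_t$,
$$\exp(\lambda S_t-\lambda^2n_t/8)\ge\exp(2n_tg_t^2)\ge 4Kt^2/\delta .$$
By Markov's inequality, this has probability at most $\delta/(2Kt^2)$. The sum over $j$ and $t$ is $\pi^2\delta/12<\delta$. From now on we work on the remaining event, where $|\hat\mu_j(t)-\mu_j|<g_t$ for every phase $t$ that is run and every $j\in A_t$.

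**Step 2: Correctness and (4).** If phase $t$ is run with $1\in A_t$, then
$$\hat\mu_j(t)-\hat\mu_1(t)<2g_t-\Delta_j\qquad(j\in A_t).$$
The right side is at most $2g_t$, so arm 1 survives. By induction it is never eliminated. If an arm $j\ge2$ survives too, the left side exceeds $-2g_t$. Hence $\Delta_j<4g_t$, and $t+1\le T_j$ by (2). Since also $T_j\ge1$, arm $j$ is a candidate only in phases $t\le T_j$.

Every phase starts with at least two candidates, so the algorithm stops by the end of phase $T_2$ and returns arm 1. Each phase $t$ that is run has a unique index $i\in\{2,\dots,K\}$ with $T_{i+1}<t\le T_i$, and then $A_t\subseteq[i]$. That phase costs at most $\mathcal G_{\rm IP}\,\mathcal C_{\rm IP}([i],2^t)$. Summing gives (4).

**Step 3: $2^{T_i+1}\le N_i$.** Fix $2\le i\le K$, and put $x=2^{T_i}\Delta_i^2/16$ and $L=\log(4/\Delta_i)>1$. The inequality $g_{T_i-1}\ge\Delta_i/4$ implies $e^x\le4KT_i^2/\delta$. Into this we substitute
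$$T_i=\log_2x+\frac{2L}{\log2}\le x+4L\le4L\Big(1+\frac x4\Big)\le4Le^{x/4}.$$
The result is $e^{x/2}\le64KL^2/\delta$, and therefore
$$2^{T_i+1}=\frac{32x}{\Delta_i^2}\le\frac{128}{\Delta_i^2}\log\Big(8\sqrt{K/\delta}\;L\Big)\le N_i .$$

**Step 4: Proof of (5).** Take a phase $t$ that is run, with its index $i$ from Step 2. Step 3 gives $2^{t+1}\le N_i$. Hence, by (6), $c(y)\ge\mathcal C_{\rm LP}([i],1)$ on $(2^t,2^{t+1}]$. Since $A_t\subseteq[i]$, the phase costs at most
$$\mathcal G_{\rm LP}\,2^t\,\mathcal C_{\rm LP}([i],1)\le\mathcal G_{\rm LP}\int_{2^t}^{2^{t+1}}c(y)\,dy .$$
These intervals are disjoint and lie in $(0,N_2]$. Thus $N\le\mathcal G_{\rm LP}\int_0^{N_2}c(y)\,dy$, which is (5). ∎

### A.2. Proof of Proposition 2

Let $s$ attain $Q$. If $N_{i+1}<y\le N_i$, then $s/y$ is a fractional 1-cover of $[i]$, so $c(y)\le Q/y$. Using one probe per arm shows that $c(y)\le K$. Since $N_2\le Q$,
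$$R\le\int_0^Q\min\{K,Q/y\}\,dy=(1+\log K)\,Q .$$

For the example, split the arms into consecutive groups $B_1,\dots,B_h$ with $|B_k|=2^k$. The probes are all sets containing exactly one arm from each group. The expression (3) is continuous and decreasing in the gap on $(0,1]$, and it tends to infinity as the gap tends to zero. So for large $n$ we can choose the gaps to make $N_i=n2^{-k}$ for all $i\in B_k$.

Spreading a total weight $w$ evenly over the probes covers each arm of $B_k$ exactly $w2^{-k}$ times. Under any other allocation of that weight, the average coverage over $B_k$ is still $w2^{-k}$. It follows that $Q=n$ and $\mathcal C_{\rm LP}(B_1\cup\dots\cup B_k,1)=2^k$.

Thus $c=2^k$ on $(n2^{-k-1},n2^{-k}]$ for $k<h$, and $c=2^h$ on $(0,n2^{-h}]$. Adding the areas gives
$$R=(h-1)\frac n2+n=\frac{h+1}{2}\,Q=\tfrac12\log_2(K+2)\,Q .\qquad∎$$
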